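\documentclass{article}
\usepackage{a4wide}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\Ball}{\textsc{Ball}}
\newcommand{\Annot}{\textsc{Annotation}}

\begin{document}
\title{Balls, Footprints and Annotations in Fixed HMMs:\\
Every Complexity in NP Occurs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decoding criteria for hidden Markov models (HMMs) often add up the
probabilities of many similar state paths. Such criteria are NP-hard for some
fixed HMMs and polynomial for others. We show that for three of them, unless
P${}={}$NP, some HMMs are of neither kind, and no algorithm can tell the two
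kinds apart. For every non-trivial language in NP, we construct an HMM in which
the decision version of the most probable footprint problem is polynomial-time
equivalent to this language. The same HMM works for the most probable ball of
every radius $d\ge1$, with a unique label for each state. In particular, radius
one is NP-complete, which answers a question of N\'an\'asi, Vina\v{r} and
Brejov\'a. All these HMMs share one topology and differ only in the exact value
of one rational parameter. We prove the same for the most probable annotation
with two labels. For footprints, a second construction, whose topology depends
on the language, extends the equivalence (under Turing reductions) to
approximation within a factor of $2^{n^{1-\varepsilon}}$ on sequences of
length $n$.
\end{abstract}

\section{Introduction}

A hidden Markov model for gene finding or recombination detection is designed
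once and then used to decode many sequences. The relevant computational problem
therefore has a fixed model, and only the sequence is the input. The most
probable state path can be found in linear time in every fixed model
\citep{Viterbi1967}. However, many paths usually describe the same biological
hypothesis, and we would like to maximize their total probability. We consider
three established ways of doing so.

\begin{definition}[The most probable annotation]
Each state has a label, and the \emph{annotation} of a path is its sequence of
labels. We seek the annotation whose paths have the largest total probability.
\end{definition}

\begin{definition}[The most probable footprint]
The \emph{footprint} of a path is obtained by merging consecutive repetitions
of a state into one occurrence. We seek the footprint whose paths have the
largest total probability.
\end{definition}

\begin{definition}[The most probable ball]
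The \emph{boundaries} of a sequence of states $v_1\dots v_n$ are the positions
$i$ with $v_i\ne v_{i+1}$. The \emph{ball} of radius $d$ around such a sequence,
called its center, consists of the paths of length $n$ that have the footprint
of the center and whose $j$-th boundary is within distance $d$ of the $j$-th
boundary of the center, for every $j$. We seek the ball with the largest total
probability.
\end{definition}

Our footprints and balls are defined on states, which is the same as giving
each state a unique label. Radius $d=0$ gives Viterbi decoding, and $d=\infty$
gives the footprint problem.

The annotation problem is NP-hard \citep{Lyngsoe2002}. \citet{Brejova2007}
showed that it is NP-hard even for one particular HMM, and gave a polynomial
algorithm for a large class of other HMMs. Balls were introduced by
\citet{Brown2010} and applied to HIV recombination by
\citet{Truszkowski2011}. \citet{Nanasi2012} proved that the footprint problem is
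NP-complete for an HMM with eight states. They left open whether balls of small
radius are NP-hard under unique labels, and they asked for tractable classes of
HMMs and for approximation guarantees. For the related task of decoding a
Markov sequence through a fixed transducer, \citet{Kimelfeld2014} proved that
subexponential approximation can be intractable.

Each of these results places some models on one side of a presumed border
between polynomial and NP-hard HMMs. The natural goal is to find the whole
border, so that we could take a model and check whether it has an efficient
exact decoder. We prove that this goal cannot be reached unless P${}={}$NP.

In Section~\ref{sec:ball}, we construct one HMM topology with one free
parameter. As the parameter ranges over the rationals of any subinterval of
$(0,1)$, the decision version of the ball problem takes on the complexity of
every non-trivial language in NP, simultaneously for all radii $1\le
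d\le\infty$. Thus a tolerance of a single position already makes Viterbi
decoding NP-complete. Other values of the parameter give a problem in P, or one
equivalent to graph isomorphism. If P${}\ne{}$NP, some values give a problem
that is neither polynomial nor NP-complete, and tractability is undecidable. In
Section~\ref{sec:annot}, we obtain the same results for annotations. Balls of
a fixed radius have an approximation scheme, but in Section~\ref{sec:foot} we
show that for footprints even approximability is undecidable, again assuming
P${}\ne{}$NP. Our results concern worst-case sequences, and the constructions
use zero probabilities and exact relations between the parameters.

The main difficulty is the upper bound. A hardness proof may choose its input
sequences, whereas we must show that \emph{no} sequence poses a problem harder
than the prescribed language. We let several parts of the model compete. One
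part encodes an NP-hard search. The others are easy to decode, and they win
unless the sequence certifies that its instance came from the prescribed
language.

Several ingredients are classical. \citet{Feder1998} ruled out dichotomies for
certain logics by showing that they represent all of NP and applying the
theorem of \citet{Ladner1975}; see also \citet{Bodirsky2008}. Computation
histories with alternate reversal are due to \citet{Hartmanis1967}. Comparing
words through their numerical values is standard in undecidability proofs for
probabilistic automata \citep{Paz1971,Blondel2003}. The quadratic function in
Lemma~\ref{lem:program} is a half-product, whose optimization is known to be
NP-hard \citep{Badics1998}. Section~\ref{sec:foot} uses the clique encoding of
\citet{Nanasi2012}.

\paragraph{Hidden Markov models and notation.}
An HMM $H$ has rational initial probabilities $I(v)$, transition probabilities
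$a(u,v)$ and emission probabilities $e(v,x)$. A path $\pi=v_1\dots v_n$
generates $X=x_1\dots x_n$ with probability
$$\Pr(\pi,X)=I(v_1)e(v_1,x_1)\prod_{i=2}^n a(v_{i-1},v_i)e(v_i,x_i).$$
We say that $\pi$ \emph{generates} $X$ if this number is positive. The
probability of a set of paths is the sum of these numbers. Two HMMs have the
same \emph{topology} if they have the same states, labels and alphabet, and the
same parameters are zero in both.

For a fixed $H$, the problem $\Ball_d(H)$ has as its input a sequence $X$ and a
rational $p\in[0,1]$, and asks whether some ball of radius $d$ has probability
at least $p$. The problem $\Annot(H)$ is analogous. Both are in NP, since
variants of the Forward algorithm evaluate a given ball or annotation. A
language is \emph{non-trivial} if both it and its complement are non-empty. Two
problems are \emph{equivalent} if each has a polynomial-time many-one reduction
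to the other.

\section{Weighted Models and Computation Histories}

In this section we prepare two tools used in all our constructions. The first
lets us ignore normalization and restrict the input to a regular language.

A \emph{weighted model} is defined like an HMM, except that $I$, $a$ and $e$ are
arbitrary non-negative rationals and paths must end in one of the designated
\emph{final} states. We require $s(v)=\sum_x e(v,x)>0$ for every state $v$. The
product defining $\Pr(\pi,X)$ is now called the weight of the path.

\begin{lemma}\label{lem:guard}
Given a weighted model $G$ over $\Sigma$ and a regular language
$R\subseteq\Sigma^+$, we can construct an HMM $H$ over $\Sigma\cup\{\$,\psi\}$
and a rational $\kappa>0$ with the following properties.
\begin{enumerate}
\item[(a)] If $X=W\$^k$ with $W\in R$ and $k\ge1$, the paths generating $X$ are
exactly the paths of $G$ with positive weight on $W$, followed by $k$ copies of
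a new state. The probability of such a path is $\kappa^{|W|+1}$ times its weight.
\item[(b)] For any other $X$ generated by $H$, one path carries more than half
of the probability of $X$, and no other path generating $X$ has its footprint.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g=|\Sigma|+2$. We add two absorbing states $\$$ and $\psi$, each emitting
only its own symbol. In $G$, we replace $e(v,x)$ by $e(v,x)/s(v)$, $I(v)$ by
$\kappa I(v)s(v)$, and $a(u,v)$ by $\kappa a(u,v)s(v)$. Each final state moves to
$\$$ with probability $\kappa$. We choose $\kappa$ so small that the total initial
probability of $G$, and the total outgoing probability of each of its states,
is at most $1/(3g^2)$. The remaining outgoing probability goes to $\psi$.

Next we add a \emph{guard}. Take a complete deterministic automaton for $R$,
with start state $q_0$ and transition function $\tau$. For each of its states
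$q$ and each $x\in\Sigma$, the guard has a state $(q,x)$ emitting only $x$. The
states $(\tau(q_0,x),x)$ share the remaining initial probability equally. State
$(q,x)$ moves to $(\tau(q,y),y)$ with probability $1/g$ for each $y\in\Sigma$. If
$q$ is rejecting, it also moves to $\$$ with probability $1/g$. The rest, which
is at least $1/g$, goes to $\psi$.

The guard cannot generate the sequences in (a), so (a) holds. Any other
generated sequence is a word $W\in\Sigma^+$ followed by a possibly empty run of
$\$$ or of $\psi$. Exactly one path starting in the guard generates it, and this
path has probability at least $g^{-|W|-1}/2$. The paths starting in $G$ have total
probability at most $(3g^2)^{-|W|}$, which is smaller. This proves (b).
\end{proof}

We call the sequences outside case (a) \emph{malformed}. They are easy to
decode: if such a sequence can be generated at all, the Viterbi path gives an
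optimal ball, footprint and annotation.

The second tool is an encoding of computations. Let $T$ be a deterministic
one-tape Turing machine. A \emph{row} is a configuration of $T$, padded with
blanks and enclosed in markers $\langle$ and $\rangle$ that occur nowhere else. A
\emph{block} consists of two rows of equal length, written one above the other
as a word over pairs of symbols, such that the lower row follows from the upper
row by one step of $T$. A halted machine repeats its configuration.

\begin{definition}
A \emph{history} is a word $D={|}B_1{|}B_2{|}\cdots{|}B_l{|}$, where the $B_i$
are blocks, the upper row of $B_1$ is an initial configuration, and the lower
row of $B_l$ is a halting configuration. The tape contents of these two rows
are the \emph{input} and \emph{output} of $D$. The history is \emph{valid} if the
lower row of $B_i$ equals the upper row of $B_{i+1}$ for all $i<l$. In a
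\emph{folded} history, $l$ is odd and the even-numbered blocks are written
backwards.
\end{definition}

A step of $T$ is local, so histories form a regular language, and so do folded
histories. This remains true if we restrict the input and output to regular
languages. In a valid history, the output is the result of $T$ on the input.
Conversely, if $T$ halts on an input, we can write down a valid history of
either kind in time polynomial in the input length and the running time.

\section{The Most Probable Ball}\label{sec:ball}

\begin{theorem}\label{thm:ball}
There is a family of HMMs $H_t$ over a four-letter alphabet, indexed by
rationals $t\in(0,1)$, with the following properties. All $H_t$ have the same
topology, and each of their probabilities is a fixed rational function of $t$.
For every non-trivial language $L\in\mathrm{NP}$, every open subinterval of
$(0,1)$ contains a $t$ such that $\Ball_d(H_t)$ is equivalent to $L$ for all
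$1\le d\le\infty$.
\end{theorem}

In the proof, all paths with a given footprint stay within two positions of
each other. We keep track of them by a vector with one coordinate for each of
the three possible delays, and we use this vector to do arithmetic. Let
$$U=\begin{pmatrix}1&1&1\\0&1&1\\0&0&1\end{pmatrix}.$$
A matrix is \emph{basic} if it is $U$ or a $3\times3$ diagonal matrix with
non-negative rational entries.

\begin{definition}
A \emph{triangular automaton} is a nondeterministic finite automaton in which
each transition reads one letter and carries a finite product of basic
matrices. The \emph{value} of an accepting run with matrices $M_1,\dots,M_l$ is
the last coordinate of $(1,0,0)M_1\cdots M_l$. We write $\opt(Y)$ for the largest
value of an accepting run on $Y$, or $0$ if there is none.
\end{definition}

\begin{lemma}\label{lem:sim}
Given a triangular automaton over $\Gamma$ and a regular language
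$R\subseteq\Gamma^+$, we can construct an injective code $h:\Gamma\to\{0,1\}^F$, an
HMM over $\{0,1,\$,\psi\}$ and a rational $\kappa>0$ such that the following holds
for all $1\le d\le\infty$. If $X=h(Y)00\$^k$ with $Y\in R$ and $k\ge1$, the most
probable ball of radius $d$ has probability $\kappa^{F|Y|+3}\opt(Y)$. All other
sequences are malformed.
\end{lemma}

The hard part of our automaton interprets a simple programming language. An
\emph{instruction} is $U$ or a matrix $\diag(1,c,c')$ with
$c,c'\in\{0,\frac12,1,2\}$. A \emph{program} is a word whose letters are triples
$(N_0,N_1,N_2)$ of instructions and the symbol $?$. An \emph{execution} starts
with the vector $(1,0,0)$ and proceeds in one of two modes. In the \emph{choice
mode}, it keeps a bit $s$, initially zero and chosen anew at each $?$, and
multiplies the vector by $N_s$ at each triple. In the \emph{default mode}, it
multiplies by $N_2$ at each triple. Its value is the last coordinate of the
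result.

Instructions keep the first coordinate equal to one and at most triple the sum
of the coordinates. Every execution of a program $P$ therefore has value at
most $3^{|P|}$.

Recall that \textsc{Partition} asks whether given positive integers can be
split into two groups of equal sum. It is NP-complete \citep{Karp1972}.

\begin{lemma}\label{lem:program}
From an instance of \textsc{Partition}, we can compute in polynomial time a
program and an integer $Z\ge2$ such that the largest value of an execution is
$Z$ if the instance has a solution, and $Z-1$ otherwise.
\end{lemma}

We first derive the theorem and then return to the two lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
For a word $y$ of digits in base $b$, let $\val_b(y)=\sum_j y_jb^{-j}$. Two
different words of length at most $m$ that end in non-zero digits have values
at least $b^{-m}$ apart.

\paragraph{The input format.}
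Fix an effective enumeration $T_1,T_2,\dots$ of Turing machines with binary
input and with output over the alphabet of programs. A \emph{key} is a binary
word ending in $1$, and its \emph{index} is the length of its last run of ones.
Let $T$ be a universal machine that on input $K{:}w$, where $K$ is a key with
index $i$, computes the output of $T_i$ on $w$. For each fixed key, the
simulation has polynomial overhead. We identify the symbols used in rows of $T$
with the digits $1,\dots,b-1$ for a suitable base $b$, and put $\lambda=1/(4b)$.

The regular language $R$ consists of the words
$$Y=D\,\#^r\diamond,\qquad r\ge0,$$
where $D$ is a folded history of $T$ whose input has the form $K{:}w$ and whose
output is a program. We denote its key by $K_D$.

\paragraph{Arithmetic.}
For a rational constant $c>0$, we have the following operations on vectors.
$$\begin{array}{lll}
\text{(O1)}&(1,x,0)\mapsto(1,x+c,0)&\text{by }\diag(1,1/c,1)\,U\diag(1,c,0),\\
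\text{(O2)}&(0,x,z)\mapsto(0,x,z+cx)&\text{by }\diag(1,1,1/c)\,U\diag(1,1,c),\\
\text{(O3)}&(1,x,z)\mapsto(1,0,x+z+1)&\text{by }U\diag(1,0,1),\\
\text{(O4)}&(1,0,z)\mapsto(0,1,z+1)&\text{by }U\diag(0,1,1).
\end{array}$$
For $c=0$, the first two are done by the identity matrix. These operations give
two ways of reading a word $y$ of digits.

A \emph{forward reading} starts from $(0,1,z)$. For each digit $c$, it divides
the middle coordinate by $b$ and applies (O2). This adds $\val_b(y)$ to $z$. If we
use $b-1-c$ in place of each digit $c$ and finish by (O2) with constant $1$, we
add $1-\val_b(y)$ instead.

A \emph{backward reading} starts from $(1,0,0)$. For each digit $c$, it replaces
the middle coordinate $x$ by $(x+c)/b$, using (O1). It ends with $(1,\alpha,0)$,
where $\alpha$ is the value of the reverse of $y$. If we first set $x=1$ and then
use the digits $b-1-c$, we end with $(1,1-\alpha,0)$.

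\paragraph{The automaton.}
The triangular automaton first chooses one of four branches. On letters not
mentioned below, it applies the identity.
\begin{enumerate}
\item The \emph{length branch} sets the last coordinate to $3$, multiplies it by
$4$ for each letter of $D$, and divides it by $4$ for each $\#$. Its value is
$3\cdot4^{|D|-r}$.

\item The \emph{validity branch} chooses two adjacent blocks and a sign. Let
$\alpha$ be the value of the reversed lower row of the first block, and $\beta$ the
value of the upper row of the second, both taken as they are written in $D$. The
branch does a backward reading of the first row, then (O3) and (O4), and then a
forward reading of the second row. It complements exactly one of the two
readings, which gives the values $3\pm(\alpha-\beta)$. Since $D$ is folded, it is
valid exactly when $\alpha=\beta$ for all adjacent blocks.

\item The \emph{key branch} applies $U\diag(0,1,3-t)$ and adds $\val_2(K_D)$ by a
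forward reading in base two, or it applies $U\diag(0,1,2+t)$ and adds
$1-\val_2(K_D)$. Its values are $3\pm(\val_2(K_D)-t)$.

\item The \emph{main branch} guesses the last block, rejecting if the guess is
wrong, and executes the program that is the output of $D$. It then sets the
middle coordinate to zero, multiplies the last one by $\lambda$ for each $\#$, and
applies (O3) three times on $\diamond$. An execution with value $z$ gives the
value $3+\lambda^rz\le3+\lambda^r3^{|D|}$.
\end{enumerate}

Let $H_t$ be the HMM given by Lemma~\ref{lem:sim}. The parameter occurs only in
the diagonal entries $3-t$ and $2+t$. In the proof of that lemma, they become
two emission weights. Both lie between $2$ and $3$, so one $\kappa$ works for
all $t$ in Lemma~\ref{lem:guard}. Hence the topology is independent of $t$, and
the probabilities are rational functions of $t$.

\paragraph{The choice of the parameter.}
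Let $L\subseteq\{0,1\}^*$ be in NP. Let $T_i$ be a polynomial-time machine that
reduces $w$ to an instance of \textsc{Partition} and outputs the program from
Lemma~\ref{lem:program}. Denote the corresponding integer by $Z_w$. Every word
of the form $y01^i$ is a key with index $i$, and the values of these keys are dense
in $(0,1)$. We choose such a key $K$ with its value in the given interval, and
set $t=\val_2(K)$.

\paragraph{The equivalence.}
Consider any $Y\in R$. The first three branches have $O(|Y|)$ accepting runs, so
we can find the best of them in polynomial time. There are four cases.
\begin{itemize}
\item If $r<|D|$, the main branch has value at most
$3+3^{|D|-r}<3\cdot4^{|D|-r}$. It loses to the length branch.
\item If $r\ge|D|$ and $|D|<|K|$, the main branch has at most $2^{|K|}+1$
accepting runs. This is a constant, and we try them all.
\item Suppose that $r\ge|D|\ge|K|$, and that $D$ is invalid or $K_D\ne K$. Then the
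validity branch or the key branch reaches at least $3+b^{-|D|}$. The main branch
has value at most $3+(3\lambda)^{|D|}<3+b^{-|D|}$, so it loses again.
\item Otherwise $r\ge|D|$, and $D$ is a valid history with input $K{:}w$ for some
$w$. The first three branches have values at most $3$, and the main branch
executes the output of $T_i$ on $w$. Therefore
\begin{equation}\label{eq:two}
\opt(Y)=\begin{cases}3+\lambda^rZ_w&\text{if }w\in L,\\
3+\lambda^r(Z_w-1)&\text{if }w\notin L.\end{cases}
\end{equation}
\end{itemize}

We can recognize the cases in polynomial time. For a malformed $X$, and in the
first three cases, we compute the optimal probability in polynomial time. In the
last case, we compute $w$ and two numbers $p_0<p_1$ such that the optimal
probability is $p_1$ if $w\in L$ and $p_0$ otherwise. If the threshold satisfies
$p_0<p\le p_1$, the instance $(X,p)$ is positive exactly when $w\in L$. In all
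other situations we know the answer, and we output a fixed member or
non-member of $L$. This reduces $\Ball_d(H_t)$ to $L$.

Conversely, given $w$, we write down a valid folded history $D$ with input
$K{:}w$. We put $Y=D\#^{|D|}\diamond$, $X=h(Y)00\$$ and $p=p_1$. By \eqref{eq:two},
this reduces $L$ to $\Ball_d(H_t)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
After padding with identity matrices, each transition carries exactly $q\ge1$
basic factors. The code word $h(\sigma)$ is made of \emph{cells}. It starts with one
\emph{test cell} for each letter of $\Gamma$, equal to $111$ for the letter $\sigma$
and to $000$ for the others. It continues with $q$ pairs consisting of a
\emph{loop cell} $1110$ and a \emph{weight cell} $00100$. Thus $F=3|\Gamma|+9q$.

We build a weighted model. A transition with letter $\sigma$ and factors
$N_1,\dots,N_q$ becomes a chain of $F$ new states, one for each position of a code
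word. These states have no self-loops and emit both symbols with weight one,
with the following exceptions.
\begin{itemize}
\item The first state of the test cell of $\sigma$ emits $0$ with weight zero.
\item If $N_j=U$, the first state of the $j$-th loop cell emits $0$ with weight
zero and has a self-loop.
\item If $N_j=\diag(c_0,c_1,c_2)$, then for $\delta=0,1,2$, the state at position
$3-\delta$ of the $j$-th weight cell emits $1$ with weight $c_\delta$.
\end{itemize}
The end of a chain leads to the beginning of another if the two transitions are
consecutive. Paths start at the beginnings of chains of transitions leaving the
start state, and finish at the ends of chains of transitions entering accepting
states. All these initial and transition weights, including the self-loops, are
one. We apply Lemma~\ref{lem:guard} to this model and the language $h(R)00$.

Consider a path with positive weight on $W=h(Y)00$. Its footprint consists of
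complete chains, at most $|Y|$ of them since $F>2$. Call the number of self-loops
used so far the \emph{delay}. If the $m$-th state of the footprint is entered with
delay $\delta$, it is entered at position $m+\delta$ of $W$. The delay starts at
zero. A state with a self-loop that is entered with delay $\delta\le2$ is entered
within the $111$ of its loop cell and must be left before the $0$. It can
therefore be left with any delay $\delta'$ satisfying $\delta\le\delta'\le2$, in
exactly one way and with weight one. By induction, the delay never exceeds two.
As $|W|=F|Y|+2$, the path has exactly $|Y|$ chains and ends with delay two.

We have also seen that a state with a self-loop acts on the delays by the matrix
$U$. The exceptional state of a test cell reads a symbol of that cell under every
delay, so it forces the transition to match the letter of $Y$. In a weight cell,
the state at position $3-\delta$ reads $1$ if the delay is $\delta$, and reads $0$
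otherwise. The cell thus acts by $\diag(c_0,c_1,c_2)$. It follows that each
footprint with positive weight describes an accepting run on $Y$, and that the
total weight of the footprint of any accepting run is the value of that run.

Finally, fix such a footprint. For $m<F|Y|$, the $m$-th boundary of each of its
paths generating $X$ is $m$, $m+1$ or $m+2$. The last boundary, before the state
$\$$, is $F|Y|+2$. The center with boundaries $m+1$ for $m<F|Y|$ and with last
boundary $F|Y|+2$ has all these paths within radius one. Hence for every $d\ge1$,
the best ball has the same probability as the best footprint.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:program}]
Let the numbers be $a_1,\dots,a_m$, multiplied by four in advance, and let $A$ be
their sum. We use the notation
$$[x,y,z]=\begin{pmatrix}1&x&z\\0&1&y\\0&0&1\end{pmatrix},\qquad
[x,y,z]\,[x',y',z']=[x+x',\,y+y',\,z+z'+xy'].$$
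Put $S(x,y)=[x,y,xy]=\diag(1,x,xy)^{-1}\,U\diag(1,x,xy)$. For integers $u,v\ge0$,
the matrix $S(2^u,2^v)$ is a product of $O(u+v+1)$ instructions.

For $s\in\{0,1\}$, multiply the matrices $S((1+s)2^u,(2-s)2^u)$ over the powers
$2^u$ in the binary expansion of $a_i$. The result is
$$E_{i,s}=[(1+s)a_i,\,(2-s)a_i,\,z_{i,s}],$$
where $z_{i,s}$ is an integer between $0$ and $2a_i^2$.

We also need to adjust the corner entry independently of the other two. For
$0\le j<J$, put $u=\lfloor j/2\rfloor$ and $v=\lceil j/2\rceil$. The two products
of $S(2^{u+1},2^v)$ and $S(2^u,2^v)$, taken in the two possible orders, differ only
in the corner entry, and they differ by $2^j$. Multiplying these $J$ pairs, with
the order within each pair given by a binary digit of $k$, we obtain
$$C_k=[x^*,y^*,z^*+k]\qquad\text{for every }0\le k<2^J.$$
The integers $x^*,y^*,z^*$ do not depend on $k$, and $x^*+y^*=O(2^{J/2})$. We can
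therefore choose $J=O(\log(mA))$ with $2^J>3A^2+mA(x^*+y^*)$.

The program has one section for each $i$. The section starts with $?$, and under
the choice $s_i=s$ it multiplies by $E_{i,s}C_{k_{i,s}}$, where $k_{i,s}$ is specified
below. We align the two alternatives by padding with identity matrices. By the
multiplication rule, the value of an execution in the choice mode is
$$c+\sum_i\ell_is_i+\sum_ik_{i,s_i}-\sum_{i<j}a_ia_js_is_j,$$
where $c$ does not depend on the choices and
$$\ell_i=z_{i,1}-z_{i,0}+a_iy^*+a_i\sum_{j>i}(2a_j+y^*)-a_i\sum_{j<i}(a_j+x^*).$$
Since $|\ell_i|\le2A^2+mA(x^*+y^*)$, we can pick $0\le k_{i,0},k_{i,1}<2^J$ with
$$k_{i,1}-k_{i,0}=a_i(A-a_i)/2-\ell_i.$$
Write $Q=\sum_ia_is_i$, and let $c'$ be the value when all $s_i$ are zero, a
non-negative integer. Using $s_i^2=s_i$, the value becomes
$$c'+\tfrac12Q(A-Q)=Z-\tfrac12(Q-A/2)^2,\qquad\text{where }Z=c'+A^2/8.$$
Here $Z\ge2$ is an integer and $Q-A/2$ is even. Thus the solutions of the instance
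have value $Z$, and all other choices have value at most $Z-2$.

In the default mode, we produce the value $Z-1$ from its binary expansion.
The instruction $\diag(1,1,2)$ doubles the last coordinate of $(1,0,z)$, and
$U\diag(1,0,1)$ adds one to it. These instructions go into the third components
of additional triples, and all unused components are identity matrices. The
whole program has polynomial length.
\end{proof}

\begin{corollary}\label{cor:main}
Let $1\le d\le\infty$.
\begin{enumerate}
\item[(a)] There is a fixed HMM $H$ for which $\Ball_d(H)$ is NP-complete.
\item[(b)] If $\mathrm P\ne\mathrm{NP}$, there is a $t$ for which $\Ball_d(H_t)$ is
neither in P nor NP-complete.
\item[(c)] If $\mathrm P\ne\mathrm{NP}$, no algorithm decides from $t$ whether
$\Ball_d(H_t)$ is in P, even under the promise that it is either in P or
NP-complete.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $L=\textsc{Partition}$. For (b), use the theorem of
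\citet{Ladner1975}: if P${}\ne{}$NP, some language in NP is neither in P nor
NP-complete.

For (c), given a Turing machine $M$, let $L_M$ consist of the pairs $(w,1^s)$ such
that $w$ is a solvable instance of \textsc{Partition} and $M$ halts on the empty
input within $s$ steps. From $M$ we can compute a polynomial-time reduction of
$L_M$ to \textsc{Partition}, and hence the parameter $t$. If $M$ halts, then $L_M$
and $\Ball_d(H_t)$ are NP-complete. Otherwise $L_M$ is empty, the second line of
\eqref{eq:two} always applies, and $\Ball_d(H_t)$ is in P. An algorithm for (c)
would therefore solve the halting problem.
\end{proof}

One might require the center of a ball to generate $X$ itself. For $d\ge2$ this
changes nothing, because every path that generates $X$ and has the right
footprint can serve as the center. NP-completeness also survives for $d=1$. To see this, use an automaton
that only runs the choice mode of Lemma~\ref{lem:program}. There all diagonal
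entries are positive, and the center can be the path that uses the first and the
last available self-loop of the chains once each.

The proof also determines the complexity of finding an optimal ball. The only
step that needs more than polynomial time is the first line of \eqref{eq:two},
where optimal runs correspond to solutions of the \textsc{Partition} instance.
The standard reductions to \textsc{Partition} translate certificates in both
directions, so every NP search problem arises in this way, up to polynomial-time
Turing reductions. For example, take composite numbers with proper divisors as
certificates. Since primality is in P \citep{Agrawal2004}, we get an HMM in which the
probability of the best footprint can be computed in polynomial time, while
finding that footprint is exactly as hard as factoring.

For a fixed radius, all this complexity lies in very small differences between
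probabilities. The usual trimming technique for approximation schemes
\citep{Ibarra1975,Woeginger2000} shows that it must.

\begin{theorem}\label{thm:fptas}
For every fixed finite $d$, given an HMM, a sequence and $0<\varepsilon\le1$, we can
find a ball of radius $d$ whose probability is within a factor $1+\varepsilon$ of
the optimum, in time polynomial in the input size and $1/\varepsilon$.
\end{theorem}

\begin{proof}
Describe a prefix of a center by its segments $(v_1,b_1),\dots,(v_j,b_j)$, where
the segment of state $v_i$ ends at position $b_i$ and $v_i\ne v_{i+1}$. For
$|s|\le d$, let $\phi(s)$ be the probability of generating the first $b_j+s$ symbols
by paths with footprint $v_1\dots v_j$ and with boundaries within distance $d$ of
$b_1,\dots,b_{j-1}$. We put $\phi(s)=0$ if $b_j+s\notin[1,n]$. If $b_j=n$, the
probability of the ball is $\phi(0)$. Appending a segment $(v,b)$ multiplies
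$\phi$ by a non-negative matrix determined by $v_j,b_j,v,b$.

Let $\eta=\varepsilon/(2n)$. We build prefixes in the order of their last
positions, starting from single segments and extending only the prefixes that
we keep. Among those with the same last segment, we keep one for each vector
$(\lfloor\log_{1+\eta}\phi(s)\rfloor)_{|s|\le d}$, where zero gives $-\infty$. If $\mu$
is the smallest positive parameter of the HMM, non-zero coordinates lie in
$[\mu^{2n},1]$, so we keep polynomially many prefixes. By induction on $j$, some
kept prefix ends with the $j$-th segment of an optimal center and has a vector
that is, in every coordinate, at least $(1+\eta)^{-j}$ times the vector of the
corresponding optimal prefix. Finally, $(1+\eta)^n\le1+\varepsilon$.
\end{proof}

\section{The Most Probable Annotation}\label{sec:annot}

If states may share labels, we can store the three coordinates directly in the
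states.

\begin{theorem}
There is a family of HMMs $H'_t$ with two labels for which
Theorem~\ref{thm:ball} and Corollary~\ref{cor:main} hold with $\Annot(H'_t)$ in
place of $\Ball_d(H_t)$.
\end{theorem}

\begin{proof}
It suffices to prove Lemma~\ref{lem:sim} for annotations. We keep the code $h$ and
increase $q$ until the transitions of the automaton can be given distinct binary
names of length $F$. Let $M_\theta$ be the matrix of transition $\theta$, with rows
and columns indexed by $0,1,2$.

For each $\theta$ and each $\delta\in\{0,1,2\}$, create a chain $(\theta,\delta)$ of $F$
states. It emits only the code word of the letter of $\theta$, with weight one,
and its labels spell the name of $\theta$. If $\theta$ leaves the start state, this
chain has initial weight $M_\theta(0,\delta)$. If $\theta'$ can follow $\theta$, the end
of $(\theta,\delta)$ leads to the beginning of $(\theta',\delta')$ with weight
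$M_{\theta'}(\delta,\delta')$. If $\theta$ enters an accepting state, the end of
$(\theta,2)$ leads with weight one through two further states emitting $00$. The
second of them is the only final state. We apply Lemma~\ref{lem:guard} with the
language $h(R)00$, and give label $0$ to all states outside the chains.

On $h(Y)00\$^k$ with $Y\in R$ and $k\ge1$, an annotation with positive probability
spells an accepting run on $Y$. Summing over the indices $\delta$ multiplies the
matrices of the run. The annotation of an accepting run thus has probability
$\kappa^{F|Y|+3}$ times the value of the run. For the automaton of
Theorem~\ref{thm:ball}, each weight is a polynomial in $t$ that is either zero or
positive throughout $(0,1)$. We can again use one topology and one $\kappa$, and
the rest of the proof is unchanged.
\end{proof}

\section{The Most Probable Footprint}\label{sec:foot}

Theorem~\ref{thm:ball} covers exact footprint decoding. One could still hope to
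classify the HMMs in which footprints can be approximated, and the next theorem
rules this out. To \emph{approximate within a factor $\rho$} means to compute a
number between $p^*/\rho$ and $p^*$, where $p^*$ is the probability of the most
probable footprint. A nearly optimal footprint provides such a number.

\begin{theorem}\label{thm:foot}
For every $L\in\mathrm{NP}$, given by a polynomial-time reduction to 3-SAT, we can
construct an HMM with the following properties. The probability of its most
probable footprint can be computed exactly in polynomial time with an oracle
for $L$. For every $\varepsilon>0$, deciding $L$ reduces in polynomial time to
approximating this probability within a factor $2^{n^{1-\varepsilon}}$, where $n$ is
the length of the sequence.
\end{theorem}

\begin{proof}
From a word $w$, we compute a graph and an integer $c$ such that the clique number
$\omega$ is $c$ if $w\in L$ and $c-1$ otherwise. For this, take the standard reduction
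from 3-SAT with $c$ clauses, which gives clique number at most $c$, and add a
disjoint clique of size $c-1$. Let the graph have $m$ vertices.

Following \citet{Nanasi2012}, we represent a vertex $v$ by a \emph{pattern} in
$\{0,1,?\}^m$ that has $1$ at $v$, $?$ at the neighbors of $v$, and $0$ elsewhere. A
binary word \emph{matches} a pattern of the same length if they agree outside the
symbols $?$. The vertices whose patterns are matched by one word form a clique,
and the indicator vector of a clique matches the patterns of all its vertices.

Let $k$ be the least integer with $2^k\ge4m$. We add copies of the pattern $?^m$
until there are $N=3\cdot2^{k-1}$ patterns $g_1,\dots,g_N$. The largest number
matched by one word is then
$$N-m+\omega\ge\tfrac54\cdot2^k.$$
Let $T$ be a polynomial-time machine that maps $w$ to $[g_1]\cdots[g_N]\#^k$.

We use unfolded histories of $T$ whose output consists of some number $N$ of
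bracketed non-empty patterns followed by some number $k$ of symbols $\#$. In an
invalid history, $N$ and $k$ are arbitrary. Each letter of a block is additionally
marked with the parity of the index of its block, and with a flag telling
whether it holds an output symbol in the last block. These words form a
regular language. Below, the symbols $[$, $]$, $0$, $1$, $?$ and $\#$ refer to the
flagged letters.

The weighted model has three disjoint parts. All permitted initial states,
transitions and emissions have weight one unless stated otherwise. A
\emph{waiting state} has a self-loop and emits every letter used in histories.

\paragraph{The matching part.}
This part starts in a waiting state, passes through a state emitting $[$, a
non-empty sequence of bit states and a state emitting $]$, and ends in a second
waiting state. There are four bit states $0,1,0',1'$, and a path alternates
between unprimed and primed ones, starting with an unprimed one. Each emits its
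own bit and $?$. The last waiting state emits $\#$ with weight $1/2$. A footprint
thus spells a binary word, and its weight is $2^{-k}$ times the number of patterns
that the word matches. This is at most $N2^{-k}$.

\paragraph{The counting part.}
This part is a chain of three waiting states separated by two states that emit
only $[$. The last waiting state emits $\#$ with weight $1/4$. There is one
footprint, and its weight is $\binom N2 4^{-k}$.

\paragraph{The validity part.}
This part has a separate copy for each parity $\sigma$ and each row symbol $a$. A
path goes through the following stages in order.
\begin{enumerate}
\item For zero or more steps, it alternates between two states emitting every
letter.
\item It enters a state with a self-loop that emits only the separator $|$ and
letters of parity $\sigma$.
\item It spends one step in a state emitting only the first letters of blocks.
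\item For zero or more steps, it alternates between two states emitting every
letter except $|$.
\item It spends one step in a state emitting letters of parity $\sigma$ with lower
symbol $a$, and letters of the other parity with upper symbol different from $a$.
\item It ends in a waiting state.
\end{enumerate}
Each alternation starts in a prescribed state. A footprint is therefore
determined by $\sigma$, $a$ and the lengths of stages 1 and 4, so there are
$O(|D|^2)$ relevant footprints on a history $D$.

A footprint fixes the position where stage 2 begins. This stage cannot cross a
block of the other parity, so stage 3 has at most two possible positions. If
there are two, they are the first letters of a block $B_i$ of parity $\sigma$ and of
$B_{i+1}$. The position of stage 3 determines the path. Hence the weight of a
footprint is at most two. If it is two, the lower row of $B_i$ and the upper row of
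$B_{i+1}$ differ at the position tested in stage 5. Conversely, two different rows
differ at a position that is present in both and is not the first, because of
their end markers. Starting stage 2 at the separator before $B_i$ then gives a
footprint of weight two. Thus the best weight in this part is $2$ if $D$ is
invalid, and at most $1$ if $D$ is valid.

\paragraph{The best footprint on one history.}
We can optimize over the last two parts in polynomial time. There are three
cases.
\begin{itemize}
\item If $N>2^{k+1}$, then $\binom N24^{-k}\ge N2^{-k}$, and we can ignore the
matching part.
\item If $N\le2^{k+1}$ and $D$ is invalid, the matching part has weight at most $2$,
and we can ignore it again.
\item If $D$ is valid with input $w$, the counting part has weight at most $9/8$
and the validity part at most $1$. The optimum is $(N-m+\omega)2^{-k}\ge5/4$, and it
is determined by whether $w\in L$.
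\end{itemize}
The optimum can therefore be computed with at most one query to $L$. In the last
case, its two possible values differ by a factor of at least $1+1/N\ge1+1/|D|$.

\paragraph{Amplification.}
Add a state that alone emits a new symbol $\circ$, with transitions from all final
states and to all initial states. Apply Lemma~\ref{lem:guard} to the language of
words $D_1\circ\dots\circ D_M$, where $M\ge1$ and each $D_j$ is a history as above.
A footprint splits uniquely at the new state, so the optimal weight is the
product of the optima for $D_1,\dots,D_M$. Together with the treatment of
malformed sequences, this proves the first claim.

For the second claim, write down a valid history $D$ with input $w$. Take
$M=(|D|+1)^j$ copies of $D$, where $j=\lceil2/\varepsilon\rceil$, separate them by
$\circ$ and append $\$$. The sequence has length $n=(|D|+1)^{j+1}$. We can compute the
two possible optimal probabilities, and their ratio is at least
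$$(1+1/|D|)^M\ge2^{M/|D|}>2^{(|D|+1)^{j-1}}\ge2^{n^{1-\varepsilon}}.$$
An approximation within this last factor therefore decides whether $w\in L$.
\end{proof}

Applying the theorem to the languages $L_M$ from the proof of
Corollary~\ref{cor:main} gives the following.

\begin{corollary}
If $\mathrm P\ne\mathrm{NP}$, no algorithm distinguishes the HMMs in which the
probability of the most probable footprint can be computed exactly in
polynomial time from those in which it is NP-hard to approximate within
$2^{n^{1-\varepsilon}}$ for every $\varepsilon>0$.
\end{corollary}

\section{Conclusion}

Under each of the three criteria, the decision problems of fixed HMMs represent
all of NP. For balls with unique labels, the change happens at the first
possible radius. Radius zero takes linear time in every fixed HMM, while radius
one already gives every complexity in NP within a single topology. Unless
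P${}={}$NP, any decidable sufficient condition for efficient exact decoding must
therefore miss some tractable HMMs.

Our constructions depend on exact ties between different parts of the model.
They do not exclude a classification of topologies by their hardest choice of
parameters, or a classification of HMMs with generic parameters. We do not know
whether intermediate complexity can persist under all small perturbations of
the non-zero probabilities, or whether it occurs when all probabilities are
positive. Our universal topology is also large, and it would be interesting to
find the smallest number of states at which tractability becomes undecidable.

\begin{thebibliography}{99}

\bibitem[Agrawal et~al., 2004]{Agrawal2004}
Agrawal, M., Kayal, N., and Saxena, N. (2004). PRIMES is in P.
\emph{Annals of Mathematics}, 160(2):781--793.

\bibitem[Badics and Boros, 1998]{Badics1998}
Badics, T. and Boros, E. (1998). Minimization of half-products.
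\emph{Mathematics of Operations Research}, 23(3):649--660.

\bibitem[Blondel and Canterini, 2003]{Blondel2003}
Blondel, V.~D. and Canterini, V. (2003). Undecidable problems for probabilistic
automata of fixed dimension. \emph{Theory of Computing Systems}, 36(3):231--245.

\bibitem[Bodirsky and Grohe, 2008]{Bodirsky2008}
Bodirsky, M. and Grohe, M. (2008). Non-dichotomies in constraint satisfaction
complexity. In \emph{ICALP 2008, Part II}, pages 184--196.

\bibitem[Brejov\'a et~al., 2007]{Brejova2007}
Brejov\'a, B., Brown, D.~G., and Vina\v{r}, T. (2007). The most probable
annotation problem in HMMs and its application to bioinformatics.
\emph{Journal of Computer and System Sciences}, 73(7):1060--1077.

\bibitem[Brown and Truszkowski, 2010]{Brown2010}
Brown, D.~G. and Truszkowski, J. (2010). New decoding algorithms for hidden
Markov models using distance measures on labellings.
\emph{BMC Bioinformatics}, 11(Suppl 1):S40.

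\bibitem[Feder and Vardi, 1998]{Feder1998}
Feder, T. and Vardi, M.~Y. (1998). The computational structure of monotone
monadic SNP and constraint satisfaction: a study through Datalog and group
theory. \emph{SIAM Journal on Computing}, 28(1):57--104.

\bibitem[Hartmanis, 1967]{Hartmanis1967}
Hartmanis, J. (1967). Context-free languages and Turing machine computations.
In \emph{Proceedings of Symposia in Applied Mathematics}, volume 19, pages 42--51.

\bibitem[Ibarra and Kim, 1975]{Ibarra1975}
Ibarra, O.~H. and Kim, C.~E. (1975). Fast approximation algorithms for the
knapsack and sum of subset problems. \emph{Journal of the ACM}, 22(4):463--468.

\bibitem[Karp, 1972]{Karp1972}
Karp, R.~M. (1972). Reducibility among combinatorial problems. In
\emph{Complexity of Computer Computations}, pages 85--103. Plenum Press.

\bibitem[Kimelfeld and R\'e, 2014]{Kimelfeld2014}
Kimelfeld, B. and R\'e, C. (2014). Transducing Markov sequences.
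\emph{Journal of the ACM}, 61(5).

\bibitem[Ladner, 1975]{Ladner1975}
Ladner, R.~E. (1975). On the structure of polynomial time reducibility.
\emph{Journal of the ACM}, 22(1):155--171.

\bibitem[Lyngs{\o} and Pedersen, 2002]{Lyngsoe2002}
Lyngs{\o}, R.~B. and Pedersen, C. N.~S. (2002). The consensus string problem and
the complexity of comparing hidden Markov models.
\emph{Journal of Computer and System Sciences}, 65(3):545--569.

\bibitem[N\'an\'asi et~al., 2012]{Nanasi2012}
N\'an\'asi, M., Vina\v{r}, T., and Brejov\'a, B. (2012). Sequence annotation with
HMMs: new problems and their complexity. arXiv:1210.2587.

\bibitem[Paz, 1971]{Paz1971}
Paz, A. (1971). \emph{Introduction to Probabilistic Automata}. Academic Press.

\bibitem[Truszkowski and Brown, 2011]{Truszkowski2011}
Truszkowski, J. and Brown, D.~G. (2011). More accurate recombination prediction
in HIV-1 using a robust decoding algorithm for HMMs.
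\emph{BMC Bioinformatics}, 12:168.

\bibitem[Viterbi, 1967]{Viterbi1967}
Viterbi, A.~J. (1967). Error bounds for convolutional codes and an
asymptotically optimum decoding algorithm.
\emph{IEEE Transactions on Information Theory}, 13(2):260--269.

\bibitem[Woeginger, 2000]{Woeginger2000}
Woeginger, G.~J. (2000). When does a dynamic programming formulation guarantee
the existence of a fully polynomial time approximation scheme (FPTAS)?
\emph{INFORMS Journal on Computing}, 12(1):57--74.

\end{thebibliography}

\end{document}
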